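\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{When is a mixed subgame-perfect equilibrium\\ a lottery over pure ones?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic games with perfect information, possibly with Nature, in which actions lie in Polish spaces, strategies are Borel, and payoffs are bounded Borel functions of the infinite play. The main result is that in a two-player zero-sum game of this kind, every mixed-strategy subgame-perfect equilibrium is a lottery over pure ones. Each player can draw a pure strategy before play starts so that her behavior is reproduced in every subgame, and every pair of draws is a subgame-perfect equilibrium with the original payoffs. No compactness or continuity is assumed. For continuous games the theorem contains the no-mixing theorem of Chen, He, Sun and Xu, whose conclusion fails for Borel payoffs. With finitely many players and no zero-sum condition, such a payoff-preserving representation exists if and only if each player's randomization almost surely leaves all continuation payoffs unchanged.
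\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec-intro}

A player in a dynamic game can randomize move by move, or she can draw a complete pure strategy before the game begins. By the theorems of \citet{Kuhn1953} and \citet{Aumann1964}, the second method can reproduce the first. These theorems say nothing about the quality of the pure strategies that are drawn. If every profile of draws is an equilibrium, then randomization merely selects among pure equilibria, and the draws could be announced in advance. Otherwise the equilibrium relies on keeping them secret.

\citet{CHSX2019} gave a strong answer for two-player zero-sum games with perfect information. They showed that every subgame-perfect equilibrium (SPE) has the \emph{no-mixing property}: any selection of actions from its supports is a pure SPE. They assume compact action sets, continuous action correspondences, continuous transitions, and payoffs that are continuous and continuous at infinity. This excludes long-run averages, and objectives such as reaching a target or visiting it infinitely often. For such payoffs the no-mixing property can fail. In the example of Section~\ref{sec-example}, Kuhn's construction turns an equilibrium strategy into a pure strategy which, with probability one, belongs to no SPE.

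We show that the draws can always be arranged so that this never happens. Consider a two-player zero-sum game with perfect information, Polish action spaces, Borel transitions and a bounded Borel payoff. Theorem~\ref{thm-main} states that every SPE in Borel strategies has the \emph{lottery property}. Each equilibrium strategy is equivalent, in every subgame and against every opposing strategy, to a lottery over pure Borel strategies, and \emph{every} pair of draws is an SPE with the original payoffs. The theorem also says what replaces the no-mixing property: a selection from the supports is an SPE provided that each player's part of it passes one statistical test. In continuous games the tests are vacuous, and we recover the theorem of \citet{CHSX2019}.

The difficulty is the order of quantifiers. Against a fixed opposing strategy, almost every draw behaves well. But the exceptional set depends on that strategy and on the subgame, and there are uncountably many such pairs. Our proof first encodes all the undesirable plays in a nonnegative supermartingale that is unbounded on them. It then couples a player's choices at all histories, so that her contribution to the supermartingale stays bounded whatever the others do. The coupling (Lemma~\ref{lem-coupling}) is the main new ingredient.

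Several earlier results show that pure strategies suffice when payoffs are discontinuous. For turn-based games with countably many states and Borel winning sets, pure $\varepsilon$-optimal strategies come from \citet{Martin1998}; see \citet[Theorem~1]{CDGH2015}. \citet{GH2008} obtain pure optimal strategies for finitely many states and actions and tail winning conditions. These results produce some good pure strategy, and do not decompose a given equilibrium. With one decision maker and a fixed initial history, a decomposition follows by averaging from Kuhn-type theorems such as that of \citet{Feinberg1996}. For two players the lottery property is, to our knowledge, new even with finitely many actions and no Nature. On the existence of equilibria in continuous games, which is not our subject, see \citet{HRR1995} and \citet{HS2020}.

We borrow several tools. The description of null sets by martingales is due to \citet{Ville1939}; see \citet{RLKR2023} for families of measures. We deduce the version needed here from the capacitability theorem of \citet{MPS1992}. Our verification of equilibrium follows the thrifty and equalizing conditions of \citet{DS1965}, which \citet{FHMP2021} developed for zero-sum games. Finding a single pure strategy by holding down a supermartingale is the method of \citet{ES1973}. The coupling starts from the randomized Markov inequality of \citet{RM2023}, and the way it carries and rescales a uniform variable resembles a device of \citet{Neal2020}.

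The main result has two applications to zero-sum games in our class. A pure Borel SPE exists whenever a mixed one does, and the equilibrium paths are exactly those generated by independent lotteries over pure equilibrium strategies. The method also covers any finite number of players. Theorem~\ref{thm-multi} gives a necessary and sufficient condition for an SPE to have the lottery property. Proposition~\ref{prop-line} identifies the sets of payoff vectors for which every SPE has it.

Section~\ref{sec-model} sets out the model, and Section~\ref{sec-example} contains the example. The main result and its applications are in Section~\ref{sec-result}. Section~\ref{sec-general} treats several players, and Section~\ref{sec-discussion} examines the assumptions. One lemma is proved in the Appendix.

\section{Model}\label{sec-model}

\subsection{Borel dynamic games}

The active players form a finite set $I=\{1,\dots,n\}$, and Nature has index $0$. Let $X_0,X_1,\dots$ be Polish spaces. The starting points form a nonempty Borel set $H_0\subseteq X_0$. For $t\ge0$, the histories at stage $t+1$ form a Borel set $H_{t+1}\subseteq H_t\times X_{t+1}$. Its section
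\[
A(h)=\{a\in X_{t+1}:(h,a)\in H_{t+1}\}
\]
is the set of actions available at $h\in H_t$, and is assumed nonempty. The disjoint union $H$ of the sets $H_t$ is partitioned into Borel sets $J_0,\dots,J_n$, where $J_i$ consists of the histories at which $i$ moves. A \emph{play} is a sequence $x=(x_0,x_1,\dots)$ such that $x^t=(x_0,\dots,x_t)\in H_t$ for all $t$. The set of plays is $H_\infty$.

A \emph{move rule} on a Borel set $J\subseteq H$ assigns to each $h\in J\cap H_t$ a probability measure $p(\cdot|h)$ on $X_{t+1}$, Borel in $h$, with $p(A(h)|h)=1$. Nature follows a fixed move rule $f_0$ on $J_0$. Payoffs are given by a bounded Borel function $u=(u_1,\dots,u_n):H_\infty\to\bR^n$. We call these data a \emph{Borel game}; perfect information is part of the definition. A two-player game is \emph{zero-sum} if $u_1+u_2$ is constant.

For comparison with earlier work, put
\[
o(h)=\sup\{|u_i(x)-u_i(x')|: i\in I,\ x\text{ and }x'\text{ extend }h\}.
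\]
Payoffs are \emph{pointwise continuous at infinity} if $o(x^t)\to0$ for every play $x$. The game is \emph{continuous} if the mover depends only on the stage and the following conditions hold.
\begin{enumerate}[(a)]
\item At the stages of active players, $A$ is a continuous compact-valued correspondence.
\item At Nature's stages, $A(h)=X_{t+1}$ and $f_0(\cdot|h)$ is weakly continuous in $h$.
\item The function $u$ is continuous in the product topology, and $\sup_{h\in H_t}o(h)\to0$.
\end{enumerate}
The games of \citet{CHSX2019} take this form once each of their stages is split into $n+1$ consecutive moves. At most one of these moves is nondegenerate, so the splitting changes neither the strategies nor the equilibria.

\subsection{Strategies, equilibria and lotteries}

A \emph{(mixed) strategy} $f_i$ of player $i$ is a move rule on $J_i$. As in \citet{CHSX2019}, ``mixed'' thus refers to randomization move by move. A \emph{pure strategy} is a Borel map $g_i$ on $J_i$ with $g_i(h)\in A(h)$. It is a \emph{realization} of $f_i$ if $g_i(h)\in\supp f_i(\cdot|h)$ for all $h\in J_i$. A play $x$ \emph{follows $g_i$ from stage $s$} if $x_{t+1}=g_i(x^t)$ whenever $t\ge s$ and $x^t\in J_i$.

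A move rule $q$ on all of $H$ and a history $h$ induce a probability measure $P^q_h$ on the plays that extend $h$. In particular, a profile $f=(f_1,\dots,f_n)$ together with $f_0$ induces the \emph{path} $P^f_h$ and the payoff vector $U(f|h)=\int u\,\rmd P^f_h$. Both are Borel in $h$, jointly with any parameter on which $f$ depends in a Borel way.

\begin{defn}[SPE]
A profile $f$ is a subgame-perfect equilibrium if $U_i(f_i',f_{-i}|h)\le U_i(f|h)$ for every $i\in I$, every strategy $f_i'$ and every $h\in H$.
\end{defn}

\begin{defn}[\citealp{CHSX2019}]
An SPE has the no-mixing property if all its realizations are SPEs, and the weak no-mixing property if at least one is.
\end{defn}

Let $\ell$ be Lebesgue measure on $(0,1)$. Let $\Omega$ be the set of sequences $\omega=(\omega_0,\omega_1,\dots)$ in $(0,1)$, with the product $\lambda$ of copies of $\ell$. A \emph{lottery} of player $i$ is a family $(g_i^\omega)_{\omega\in\Omega}$ of pure strategies such that $g_i^\omega(h)$ is Borel in $(\omega,h)$. It \emph{represents} $f_i$ if
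\begin{equation}\label{eq-rep}
P_h^{(f_i,f'_{-i})}=\int_\Omega P_h^{(g_i^\omega,f'_{-i})}\,\lambda(\rmd\omega)
\end{equation}
for every $h\in H$ and all strategies $f'_{-i}$ of the other players.

\begin{defn}[lottery property]\label{defn-lottery}
An SPE $f$ has the lottery property if each $f_i$ is represented by a lottery $(g_i^\omega)$ such that, for all $\omega^1,\dots,\omega^n\in\Omega$, the profile $g=(g_1^{\omega^1},\dots,g_n^{\omega^n})$ is a realization of $f$, is an SPE, and satisfies $U(g|h)=U(f|h)$ for every $h\in H$.
\end{defn}

Applying \eqref{eq-rep} to one player after another shows that independent draws from these lotteries generate the path of $f$ in every subgame.

Finally we define the tests mentioned in the Introduction.

\begin{defn}[test]\label{defn-test}
A test for $f_i$ is a pair $(D,K)$ with the following properties. The correspondence $D$ on $J_i$ has a Borel graph, $D(h)\subseteq A(h)\cap\supp f_i(\cdot|h)$ and $f_i(D(h)|h)=1$. The function $K:H\to(0,\infty)$ is Borel, equals $1$ on $H_0$, and satisfies
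\[
K(h,a)=K(h)\ \text{ if }h\notin J_i,\qquad
\int K(h,a)f_i(\rmd a|h)\le K(h)\ \text{ if }h\in J_i.
\]
A pure strategy $g_i$ passes the test if $g_i(h)\in D(h)$ for all $h\in J_i$, and $\sup_tK(x^t)<\infty$ for every play $x$ that follows $g_i$ from some stage.
\end{defn}

One may think of $K$ as the capital of an observer who bets on player $i$'s moves at the odds given by $f_i$. If $D(h)$ is always the whole support and $K\equiv1$, then the strategies that pass are exactly the realizations of $f_i$.

\section{An example}\label{sec-example}

The game $G_1$ has two players and no Nature. In each round $k=1,2,\dots$, player~2 chooses $b_k\in\{0,1,2\}$, and then player~1 chooses $a_k\in\{0,1\}$. Player~1 \emph{scores} if $a_k+b_k$ is odd. Her payoff is $1$ if she scores infinitely often and $0$ otherwise, and $u_2=-u_1$.

Player~1 can score at will. Hence a profile is an SPE if and only if her strategy earns $1$ in every subgame against every strategy of player~2. The profile $f$ in which both players always randomize uniformly is therefore an SPE. It lacks the no-mixing property, since one realization of $f_1$ never scores.

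Bad realizations are not rare. Following \citet{Kuhn1953}, draw a pure strategy by tossing an independent coin at each history of player~1. Fix a subgame that starts between two rounds. Its continuations that follow the drawn strategy and contain no score form a Galton--Watson tree, whose offspring distribution is binomial with parameters $3$ and $1/2$. The mean exceeds one, so the tree is infinite with some probability $\rho>0$. In that event it has an infinite branch, along which player~2 wins. The $6^k$ subgames that start after round $k$ use disjoint sets of coins. Thus the drawn strategy belongs to an SPE with probability at most $(1-\rho)^{6^k}$ for every $k$, that is, with probability zero.

One could instead toss one coin $\xi_k$ per round and set $a_k=\xi_k$. This also represents $f_1$, but every draw loses to the strategy $b_k=\xi_k$.

Nevertheless $f$ has the lottery property. Toss one coin per round, replace the sequence $\xi$ by $(1,1,\dots)$ in the null event that it has finitely many ones, and set $a_k=b_k+\xi_k$ modulo $2$. This represents $f_1$, and every draw scores infinitely often in every subgame. Any lottery that represents $f_2$ will do for player~2. So the outcome depends on how the choices at different histories are coupled.

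\section{Dynamic zero-sum games}\label{sec-result}

Section~\ref{sec-main} shows that a suitable coupling exists for every SPE of a zero-sum Borel game. Sections~\ref{sec-existence} and~\ref{sec-paths} draw the consequences for pure equilibria and for equilibrium paths.

\subsection{The main result}\label{sec-main}

Given an SPE $f$, write $v(h)=U(f|h)\in\bR^n$. For $i\in I$ and $h\in J_i$, let
\[
D_i(h)=\{a\in A(h)\cap\supp f_i(\cdot|h): v(h,a)=v(h)\}.
\]
The graph of $D_i$ is Borel, because membership in the support can be checked on a countable base.

\begin{thm}\label{thm-main}
Let $f$ be an SPE of a two-player zero-sum Borel game, with or without Nature.
\begin{enumerate}[(i)]
\item The equilibrium $f$ has the lottery property.
\item There are tests $(D_i,K_i)$ for $f_i$, $i=1,2$, such that every pair of pure strategies that pass them is an SPE with payoff $v(h)$ in each subgame $h$.
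\item If payoffs are pointwise continuous at infinity, one can take $K_1=K_2\equiv1$ in (ii). If the game is continuous, then in addition $D_i(h)=\supp f_i(\cdot|h)$, so that $f$ has the no-mixing property.
\end{enumerate}
\end{thm}

The last assertion is Theorem~1 of \citet{CHSX2019}. We prove Theorem~\ref{thm-main} through three lemmas, which hold for any number of players. The first is a version of Ville's theorem, and is derived in the Appendix from \citet{MPS1992}.

\begin{lem}\label{lem-ville}
Let $p$ be a move rule on $H$, and let $J\subseteq H$ and $N\subseteq H_\infty$ be Borel. Suppose that $P_h^q(N)=0$ for every $h\in H$ and every move rule $q$ on $H$ that agrees with $p$ outside $J$. Then there is a Borel function $r:H\setminus H_0\to(0,\infty)$ such that
\begin{enumerate}[(a)]
\item $r(h,a)=1$ for all $h\in J$ and $a\in A(h)$;
\item $\int r(h,a)\,p(\rmd a|h)\le1$ for all $h\in H$;
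\item $\sup_T\prod_{t<T}r(x^{t+1})=\infty$ for all $x\in N$.
\end{enumerate}
\end{lem}

Let $f$ be an SPE, and let $p$ be the move rule that equals $f_i$ on $J_i$ for $i=0,\dots,n$. Then
\begin{equation}\label{eq-bellman}
\begin{aligned}
v(h)&=\int v(h,a)\,p(\rmd a|h) &&\text{for } h\in H,\\
v_i(h)&\ge v_i(h,a) &&\text{for } i\in I,\ h\in J_i,\ a\in A(h).
\end{aligned}
\end{equation}
The inequality holds because player $i$ may deviate at the single history $h$. Call $f$ \emph{neutral} if $f_i(D_i(h)|h)=1$ for all $i\in I$ and $h\in J_i$. This means that an active player's randomization almost surely changes nobody's continuation payoff.

\begin{lem}\label{lem-test}
Let $f$ be a neutral SPE of a Borel game. There are tests $(D_i,K_i)$ for $f_i$, $i\in I$, such that every pure profile $g$ whose components pass them is an SPE with $U(g|\cdot)=v$. If payoffs are pointwise continuous at infinity, one can take $K_i\equiv1$.
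\end{lem}

\begin{proof}
Define the Borel sets
\begin{align*}
N_0&=\{x: v(x^t)\text{ does not converge to }u(x)\},\\
N_j&=\{x:u_j(x)>\liminf\nolimits_t v_j(x^t)\}\qquad(j\in I).
\end{align*}
For any profile $f'$ and history $h$, L\'evy's zero-one law gives $U(f'|x^t)\to u(x)$ for $P_h^{f'}$-almost every $x$. Taking $f'=f$, we get $P_h^f(N_0)=0$. Taking $f'=(f_j',f_{-j})$ and using $U_j(f'|x^t)\le v_j(x^t)$, we get $P_h^{f'}(N_j)=0$.

Lemma~\ref{lem-ville} therefore applies with $(J,N)=(\emptyset,N_0)$, and with $(J,N)=(J_j,N_j)$ for each $j\in I$. Denote the resulting functions by $r_0,r_1,\dots,r_n$. For $i,j\in\{0,\dots,n\}$, put
\[
K_{ij}(x^T)=\prod_{t<T,\ x^t\in J_i}r_j(x^{t+1}),\qquad K_i=\frac1{n+1}\sum_{j=0}^nK_{ij}.
\]
By neutrality and Lemma~\ref{lem-ville}(b), $(D_i,K_i)$ is a test for $f_i$ for each $i\in I$.

Suppose that each $g_i$ passes its test. Fix $h\in H_s$ and $j\in\{0,\dots,n\}$. If $j=0$, let $P=P_h^g$. If $j\in I$, let $P=P_h^{(f_j',g_{-j})}$ for an arbitrary strategy $f_j'$. We claim that $P(N_j)=0$. We have
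\[
\prod_{t<T}r_j(x^{t+1})=\prod_{i=0}^nK_{ij}(x^T),
\]
and each of the $n+1$ factors on the right is $P$-almost surely bounded in $T$:
\begin{itemize}
\item If $i\in I$ and $i\ne j$, the play almost surely follows $g_i$ from stage $s$, and $K_{ij}\le(n+1)K_i$.
\item If $i=j\in I$, then $K_{ij}\equiv1$ by Lemma~\ref{lem-ville}(a).
\item Nature still follows $f_0$, so $(K_{0j}(x^T))_{T\ge s}$ is a nonnegative $P$-supermartingale with a finite initial value.
\end{itemize}
The claim now follows from Lemma~\ref{lem-ville}(c).

Since $g_i$ selects from $D_i$, its moves leave $v$ unchanged. Together with \eqref{eq-bellman}, this has two consequences. For $j=0$, the process $(v(x^t))_{t\ge s}$ is a bounded $P$-martingale. It converges almost surely to $u$, so $U(g|h)=v(h)$. For $j\in I$, the process $(v_j(x^t))_{t\ge s}$ is a bounded $P$-supermartingale, and Fatou's lemma gives
\[
U_j(f_j',g_{-j}|h)=\int u_j\,\rmd P\le\int\liminf_tv_j(x^t)\,\rmd P\le v_j(h)=U_j(g|h).
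\]
Hence $g$ is an SPE.

Finally, $|v_j(x^t)-u_j(x)|\le o(x^t)$ for every play and every $j\in I$. Under pointwise continuity at infinity, $N_0,\dots,N_n$ are therefore empty, and we may take every $r_j\equiv1$.
\end{proof}

The third lemma makes no reference to payoffs or equilibrium.

\begin{lem}\label{lem-coupling}
Let $f_i$ be any strategy and $(D,K)$ any test for it. Then $f_i$ is represented by a lottery $(g_i^\omega)$ such that $g_i^\omega$ passes the test for every $\omega\in\Omega$.
\end{lem}

\begin{proof}
The player will carry a number $y\in(0,1)$ and update it so that it remains uniform given the observed history, while $K/y$ never increases. For $h\in J_i$, put $r(h,a)=K(h,a)/K(h)$.

\emph{Step 1: one move.} We construct Borel functions $\alpha(h,y,\xi)\in D(h)$ and $\beta(h,y,\xi)\in(0,1)$ on $J_i\times(0,1)^2$ such that
\begin{gather}
\beta(h,y,\xi)\ge y\,r\bigl(h,\alpha(h,y,\xi)\bigr)\quad\text{for all }(h,y,\xi),\label{eq-sure}\\
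(\alpha,\beta)(h,\cdot,\cdot)\text{ has law }f_i(\cdot|h)\otimes\ell\text{ under }\ell\otimes\ell,\quad\text{for all }h.\label{eq-law}
\end{gather}

Fix $h$. Let $(a,z)$ have law $f_i(\cdot|h)\otimes\ell$, and put $C=z/r(h,a)$. The distribution function of $C$ is
\[
F(h,c)=\int\min\{1,c\,r(h,a)\}\,f_i(\rmd a|h),\qquad c\ge0.
\]
It is continuous in $c$, vanishes at $0$, and tends to $1$. Moreover $F(h,c)\le c$, since $r(h,\cdot)$ has mean at most one; this is the randomized Markov inequality. For $y\in(0,1)$, let $c(h,y)=\min\{c:F(h,c)\ge y\}$. This function is Borel, because $c(h,y)\le c$ is equivalent to $F(h,c)\ge y$. It satisfies
\begin{equation}\label{eq-quantile}
y=F(h,c(h,y))\le c(h,y),
\end{equation}
and $c(h,\cdot)$ has the law of $C$ under $\ell$.

The pair $(a,C)$ has density $r(h,a)\mathbf 1\{c\,r(h,a)<1\}$ with respect to $f_i(\rmd a|h)\,\rmd c$ on $A(h)\times(0,\infty)$. Hence a version of the conditional law of $a$ given $C=c(h,y)$ is
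\[
\kappa(\rmd a|h,y)=\frac{r(h,a)\,\mathbf 1\{c(h,y)r(h,a)<1\}\,f_i(\rmd a|h)}{\int r(h,b)\,\mathbf 1\{c(h,y)r(h,b)<1\}\,f_i(\rmd b|h)}.
\]
The denominator is positive for \emph{every} $(h,y)$, because $F(h,c(h,y))<1$ and $r>0$. So $\kappa$ is a Borel kernel, and it gives probability one to
\[
S(h,y)=\{a\in D(h):c(h,y)r(h,a)<1\}.
\]

A Borel kernel into a Polish space can be sampled by a Borel function of its parameter and one uniform variable \citep[Lemma~3.22]{Kallenberg2002}. Thus there is a Borel $\alpha$ such that $\alpha(h,y,\cdot)$ has law $\kappa(\cdot|h,y)$. A Borel set whose sections have positive probability under a Borel kernel has a Borel selector (\citealp{BR1963}; \citealp[18.7]{Kechris1995}). Wherever $\alpha(h,y,\xi)\notin S(h,y)$, we replace it by the value of such a selector of $S$. This does not change its law. Now set
\[
\beta(h,y,\xi)=c(h,y)\,r\bigl(h,\alpha(h,y,\xi)\bigr)\in(0,1).
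\]
Then \eqref{eq-sure} follows from \eqref{eq-quantile}. Under $\ell\otimes\ell$, the pair $(\alpha,c(h,y))$ has the law of $(a,C)$. Hence $(\alpha,\beta)$ has the law of $(a,C\,r(h,a))=(a,z)$, which is \eqref{eq-law}.

\emph{Step 2: the lottery.} Put $y^\omega(h)=\omega_0$ for $h\in H_0$. If $h\in H_t\setminus J_i$, put $y^\omega(h,a)=y^\omega(h)$. If $h\in H_t\cap J_i$, put
\[
g_i^\omega(h)=\alpha(h,y^\omega(h),\omega_{t+1}),\qquad y^\omega(h,a)=\beta(h,y^\omega(h),\omega_{t+1}).
\]
The last formula is used for all $a\in A(h)$, including those that differ from $g_i^\omega(h)$. These functions are Borel in $(\omega,h)$, and $g_i^\omega(h)\in D(h)$.

Fix any $\omega$, and any play $x$ that follows $g_i^\omega$ from stage $s$. By \eqref{eq-sure}, the ratio $K(x^t)/y^\omega(x^t)$ is nonincreasing for $t\ge s$. As $y^\omega<1$, we obtain
\[
K(x^t)\le K(x^s)/y^\omega(x^s)\qquad\text{for all }t\ge s.
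\]
So $g_i^\omega$ passes the test.

\emph{Step 3: representation.} Fix $h\in H_s$ and $f'_{-i}$. Let $(\omega,x)$ have the joint law $\lambda(\rmd\omega)P_h^{(g_i^\omega,f'_{-i})}(\rmd x)$, and put $Y_t=y^\omega(x^t)$. We prove by induction on $t\ge s$ that
\begin{equation}\label{eq-fresh}
\text{given }x^t,\ \text{the variables }Y_t,\omega_{t+1},\omega_{t+2},\dots\text{ are independent and uniform.}
\end{equation}
For $t=s$, the history $x^s=h$ is deterministic. The variable $y^\omega(h)$ depends only on $\omega_0,\dots,\omega_s$, and it is uniform by \eqref{eq-law} applied along the initial segments of $h$.

Assume \eqref{eq-fresh} for $t$, and condition on $x^t$. If $x^t\in J_i$, then $(x_{t+1},Y_{t+1})=(\alpha,\beta)(x^t,Y_t,\omega_{t+1})$. By \eqref{eq-law}, this pair has law $f_i(\cdot|x^t)\otimes\ell$, and it is independent of $(\omega_{t+2},\omega_{t+3},\dots)$. If $x^t\notin J_i$, then $Y_{t+1}=Y_t$, and $x_{t+1}$ is drawn according to $f_0$ or $f'_{-i}$, independently of $\omega$. In both cases \eqref{eq-fresh} holds for $t+1$.

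We have also shown that the conditional law of $x_{t+1}$ given $x^t$ is the one prescribed by $f_0$ and $(f_i,f'_{-i})$. Hence $x$ has law $P_h^{(f_i,f'_{-i})}$, which is \eqref{eq-rep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $i\in I$ and $h\in J_i$. By \eqref{eq-bellman}, $v_i(h,a)=v_i(h)$ for $f_i(\cdot|h)$-almost every $a$. Since $v_1+v_2$ is constant, $f$ is neutral. Lemma~\ref{lem-test} gives (ii) and the first assertion of (iii). Applying Lemma~\ref{lem-coupling} to the two tests gives (i).

Now let the game be continuous. We show that $v$ is continuous on each $H_t$. For $h\in H_T$, let $w_T(h)=\sup\{u_1(x):x^T=h\}$. Suppose that $h_k\to h$ and that $x$ extends $h$. Lower hemicontinuity of $A$ yields, stage by stage, plays that extend $h_k$ and converge to $x$. Hence $w_T$ is lower semicontinuous on $H_T$.

Extend $w_T$ to earlier stages by backward induction, taking the supremum over $A(h)$ at player~1's stages, the infimum at player~2's stages, and the integral under $f_0$ at Nature's stages. These operations preserve lower semicontinuity of bounded functions. The first does so by lower hemicontinuity, the second by upper hemicontinuity and compactness, and the third by weak continuity. By \eqref{eq-bellman}, $v_1$ obeys the same recursion, so $|w_T-v_1|\le\sup_{H_T}o$ on $H_t$ for $t\le T$. As a uniform limit, $v_1$ is lower semicontinuous on $H_t$. The same argument applies to $v_2$, and $v_1+v_2$ is constant, so $v$ is continuous.

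For $h\in J_i$, the set $\{a\in A(h):v(h,a)=v(h)\}$ is therefore closed. It has probability one under $f_i(\cdot|h)$, so it contains the support. This completes (iii).
\end{proof}

\subsection{The existence of pure-strategy subgame-perfect equilibria}\label{sec-existence}

A Borel game may have no SPE at all; consider a player who picks her own payoff from an open interval. In the zero-sum case, however, randomization cannot restore existence.

\begin{prop}\label{prop-existence}
In a two-player zero-sum Borel game, every SPE has the weak no-mixing property. In particular, a pure SPE exists if and only if a mixed SPE exists.
\end{prop}

\begin{proof}
Take any pair of draws in Theorem~\ref{thm-main}(i).
\end{proof}

As an illustration, let $u_1$ be the indicator of a Borel set of plays, and assume that player~2 has at least one strategy $f_2$. Suppose that $f_1$ wins almost surely in every subgame against every opposing strategy. Then $(f_1,f_2)$ is an SPE, so $f_1$ is a lottery over pure Borel strategies with the same guarantee. If Nature is absent, each of them wins \emph{every} play that follows it, since player~2 can produce such a play by changing $f_2$ at countably many histories.

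\subsection{The set of equilibrium paths}\label{sec-paths}

\citet{CHSX2019} describe all pure equilibria of a finite-horizon continuous zero-sum game by a single mixed one. The next proposition goes in the other direction, and describes all mixed equilibrium paths by pure equilibria.

\begin{prop}\label{prop-paths}
Consider a two-player zero-sum Borel game and a starting point $h_0\in H_0$. A probability measure $\mu$ on $H_\infty$ is the path from $h_0$ of some SPE if and only if
\[
\mu=\iint P_{h_0}^{(g_1^\omega,g_2^{\omega'})}\,\lambda(\rmd\omega)\lambda(\rmd\omega')
\]
for two lotteries such that every pair $(g_1^\omega,g_2^{\omega'})$ is an SPE.
\end{prop}

\begin{proof}
Necessity is Theorem~\ref{thm-main}(i). Sufficiency uses the conditioning argument of Kuhn and Aumann. Since the game is zero-sum, all SPEs have the same payoff function $v$. Each $g_i^\omega$ guarantees player $i$ at least $v_i(h)$ in every subgame $h$.

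Fix $i$. We define a strategy $f_i$ and a Borel kernel $\pi$ from $H$ to $\Omega$ recursively. Put $\pi(\cdot|h)=\lambda$ on $H_0$, and $\pi(\cdot|h,a)=\pi(\cdot|h)$ for $h\notin J_i$. For $h\in J_i$, let $f_i(\cdot|h)$ be the law of $g_i^\omega(h)$ under $\pi(\cdot|h)$, and let $\pi(\cdot|h,a)$ be the conditional law of $\omega$ given $g_i^\omega(h)=a$. The latter can be chosen Borel in $(h,a)$ \citep[Proposition~7.27]{BS1978}.

Fix $h$ and $f'_{-i}$, and give $(\omega,x)$ the law $\pi(\rmd\omega|h)P_h^{(g_i^\omega,f'_{-i})}(\rmd x)$. By induction on $t$, the conditional law of $\omega$ given $x^t$ is $\pi(\cdot|x^t)$. So at $x^t\in J_i$ the next action has conditional law $f_i(\cdot|x^t)$, and therefore
\[
P_h^{(f_i,f'_{-i})}=\int P_h^{(g_i^\omega,f'_{-i})}\,\pi(\rmd\omega|h).
\]
Thus $f_i$ guarantees $v_i(h)$ in every subgame, and $(f_1,f_2)$ is an SPE. Applying the last identity at $h_0$ for both players shows that its path is $\mu$.
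\end{proof}

\section{Multi-player games}\label{sec-general}

The proof of Theorem~\ref{thm-main}(i) used the zero-sum condition only to obtain neutrality. In general, neutrality is exactly what is needed.

\begin{thm}\label{thm-multi}
An SPE of an $n$-player Borel game, with or without Nature, has the lottery property if and only if it is neutral.
\end{thm}

\begin{proof}
Sufficiency follows from Lemmas~\ref{lem-test} and~\ref{lem-coupling}. Conversely, suppose that $f$ has the lottery property, and let $i\in I$ and $h\in J_i$. Every profile $g$ of draws satisfies
\[
v(h)=U(g|h)=U\bigl(g\,|\,(h,g_i(h))\bigr)=v(h,g_i(h)).
\]
Hence $g_i^\omega(h)\in D_i(h)$ for all $\omega$. By \eqref{eq-rep} in the subgame $h$, the action $g_i^\omega(h)$ has law $f_i(\cdot|h)$. So $f_i(D_i(h)|h)=1$.
\end{proof}

Necessity uses the requirement in Definition~\ref{defn-lottery} that the draws preserve payoffs.

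\citet{CHSX2019} also consider finite-horizon games without Nature that satisfy the no indifference condition of \citet{OR1994}: two plays that give one player the same payoff give every player the same payoff. All SPEs of such games are neutral. To see this, suppose by backward induction that each $v(h,a)$ is the payoff vector of some play. At $h\in J_i$, almost all of these vectors have $i$th coordinate $v_i(h)$. They therefore coincide, and equal their average $v(h)$, which continues the induction.

We next ask which restrictions on payoffs guarantee the lottery property in all games, when Nature may move. The answer is that the players must form at most two teams, with common interests within a team and opposite interests across teams.

\begin{prop}\label{prop-line}
Let $n\ge2$, and let $Y\subseteq\bR^n$ be nonempty. The following are equivalent.
\begin{enumerate}[(a)]
\item Every SPE of every Borel game with payoff vectors in $Y$ has the lottery property.
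\item Every SPE of every finite perfect-information game with Nature and with payoff vectors in $Y$ has the weak no-mixing property.
\item The set $Y$ lies on a line whose direction vector has no zero coordinate.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly (a) implies (b). Under (c), all the vectors $v(h)$ lie on the given line, so $v_i(h,a)=v_i(h)$ implies $v(h,a)=v(h)$. By \eqref{eq-bellman} every SPE is neutral, and Theorem~\ref{thm-multi} gives (a).

Suppose that (c) fails, and let $L$ be the linear space parallel to the affine hull of $Y$. Either $\dim L\ge2$, or $L$ is spanned by a nonzero vector with a zero coordinate. In both cases there are $d\in L$ and players $i,j$ with $d_i=0<d_j$. Take $y^0$ in the relative interior of the convex hull of $Y$. After rescaling $d$, the vector $y(\theta)=y^0+\theta d$ lies in that convex hull for $|\theta|\le2$. It is then the expected payoff of a final move by Nature with finitely many outcomes in $Y$.

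Consider the following game $G_2$. Player $j$ either stops with outcome $y(1)$ or continues. If she continues, she again either stops, now with outcome $y(-1)$, or continues. If she continues twice, player $i$ chooses between $y(2)$ and $y(-2)$. Player $i$ is indifferent, so it is an SPE for $i$ to randomize equally while $j$ stops at her first node and continues at her second. This SPE has two realizations. If $i$ chooses $y(2)$, then $j$ gains by deviating at her first node. If $i$ chooses $y(-2)$, then $j$ gains by deviating at her second. So (b) fails.
\end{proof}

\section{Discussion}\label{sec-discussion}

Subgame perfection cannot be replaced by Nash equilibrium in Theorem~\ref{thm-main}. Consider a zero-sum game in which player~2 either ends play with payoff $0$ or lets player~1 choose her own payoff from $\{-1,1\}$. It is a Nash equilibrium for player~2 to end play and for player~1 to randomize equally. Any lottery that represents her strategy selects $-1$ with probability $1/2$, and that pure strategy belongs to no Nash equilibrium.

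Perfect information is also needed, even when no single action affects any continuation payoff. Let the two moves in each round of $G_1$ be simultaneous. Uniform randomization is still an SPE, with payoff $(1,-1)$ after every history. But player~2 can now match any pure strategy of player~1 forever, so there is no pure SPE.

Finally, the pure strategies we construct may depend on the whole history even when the given equilibrium is stationary. We make no claim about the memory they require.

\section{Appendix}\label{sec-appendix}

The proof of Lemma~\ref{lem-ville} uses three published results. A bounded function $\varphi$ on a standard Borel space is \emph{upper semianalytic} if $\{\varphi>c\}$ is analytic for every real $c$. Such functions are universally measurable, and bounded increasing limits of them are upper semianalytic.

\begin{description}
\item[(F1)] \citep{MPS1992}. Let $Z$ be Polish, and let $\Gamma$ be a correspondence with Borel graph that assigns to each $z\in Z$ a nonempty set of probability measures on $Z$. A gambler who starts at $z$ chooses the law of $z_1$ from $\Gamma(z)$. He then chooses the conditional law of $z_{k+1}$ from $\Gamma(z_k)$, as a universally measurable function of $(z_1,\dots,z_k)$. Let $\Sigma(z)$ be the set of resulting laws of $(z_1,z_2,\dots)$. For every analytic $E\subseteq Z\times Z\times\cdots$,
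\[
\sup_{\mu\in\Sigma(z)}\mu(E)=\inf_\tau\sup_{\mu\in\Sigma(z)}\mu(\tau<\infty),
\]
where $\tau$ ranges over the Borel stopping times with $E\subseteq\{\tau<\infty\}$.

\item[(F2)] \citep[Propositions~7.47, 7.48 and~7.50]{BS1978}. Let $\varphi(h,a)$ be upper semianalytic. Its integral in $a$ under a Borel kernel is upper semianalytic in $h$. So is its supremum over the nonempty sections of a Borel set. For each $\varepsilon>0$, a universally measurable selector attains this supremum within $\varepsilon$.

\item[(F3)] (First reflection theorem, in dual form; \citealp[35.10]{Kechris1995}). Let $\Phi$ be a property of subsets of a standard Borel space $S$. Suppose that $\{e: C_e\text{ has }\Phi\}$ is coanalytic for every Polish $S'$ and every analytic $C\subseteq S'\times S$. Then every analytic set with property $\Phi$ is contained in a Borel set with property $\Phi$.
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem-ville}]
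\emph{Step 1: a stopping time that covers $N$.} Let $Z=H\cup\{*\}$, with a Polish topology that generates its Borel sets. Put $\Gamma(*)=\{\delta_h:h\in H\}$. For $h\in J$, put $\Gamma(h)=\{\delta_{(h,a)}:a\in A(h)\}$. For $h\in H\setminus J$, let the only element of $\Gamma(h)$ be the law of $(h,a)$ when $a$ has law $p(\cdot|h)$. The graph of $\Gamma$ is Borel. The set
\[
E=\{(x^s,x^{s+1},\dots):s\ge0,\ x\in N\}
\]
is analytic.

Let $\mu\in\Sigma(*)$. Under $\mu$, the state $z_1$ is a fixed history $h$, say in $H_s$, and each later state extends the previous one by one action. So $\mu$ is the law of $(x^s,x^{s+1},\dots)$ for a random play $x$ that extends $h$. For $t\ge s$, let $q(\cdot|x^t)$ be a Borel version of the conditional law of $x_{t+1}$ given $x^t$. Almost surely it is concentrated on $A(x^t)$, and it equals $p(\cdot|x^t)$ if $x^t\notin J$. Set $q=p$ wherever one of these two conditions fails, and also before stage $s$. Then $q$ is a move rule that agrees with $p$ outside $J$, and $x$ has law $P_h^q$. Hence $\mu(E)=P_h^q(N)=0$.

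By (F1), there is a Borel stopping time $\tau$ that is finite on $E$ and satisfies $\mu(\tau<\infty)\le1/4$ for all $\mu\in\Sigma(*)$. For each $s$, let $B_s$ be the set of histories $x^t$, $t\ge s$, such that $\tau\le t-s+1$ on the sequences beginning with $(x^s,\dots,x^t)$. The set $B_s$ is Borel and contains all extensions of its members. For every $x\in N$, it contains $x^t$ for all large $t$.

\emph{Step 2: the largest probability of reaching $B_s$.} Fix $s$. For an upper semianalytic function $\varphi$ on $\bigcup_{t\ge s}H_t$, define
\[
\cR\varphi(h)=
\begin{cases}
\sup_{a\in A(h)}\varphi(h,a)&\text{if }h\in J,\\[2pt]
\int\varphi(h,a)\,p(\rmd a|h)&\text{if }h\notin J.
\end{cases}
\]
Let $W^0$ be the indicator of $B_s$, and let $W^{k+1}=\cR W^k$. These functions are upper semianalytic by (F2). Since $B_s$ is closed under extension, $W^1\ge W^0$, so the sequence increases. Its limit $W$ is upper semianalytic, takes values in $[0,1]$, and equals $1$ on $B_s$. Monotone convergence and an exchange of suprema give $\cR W=W$.

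Fix $h\in H_s$, $k\ge1$ and $\varepsilon>0$. Consider a gambler at $*$ who first moves to $h$. In the next $k$ steps, when in $J$, he uses $\varepsilon$-optimal selectors for $W^{k-1},\dots,W^0$ respectively, as provided by (F2). Afterwards he keeps using the last selector. By backward induction, he is in $B_s$ at stage $s+k$ with probability at least $W^k(h)-k\varepsilon$. On that event $\tau<\infty$. Letting $\varepsilon\to0$ and then $k\to\infty$, we get $W\le1/4$ on $H_s$.

\emph{Step 3: a Borel majorant.} We construct a Borel function $V_s:\bigcup_{t\ge s}H_t\to[0,1]$ such that $V_s\ge W$, $V_s=1/4$ on $H_s$, and
\begin{equation}\label{eq-super}
\begin{aligned}
V_s(h,a)&=V_s(h)&&\text{for }h\in J,\ a\in A(h),\\
\int V_s(h,a)\,p(\rmd a|h)&\le V_s(h)&&\text{for }h\notin J.
\end{aligned}
\end{equation}
Suppose that $V_s\ge W$ has been defined on $H_t$. For $h\in H_t\cap J$, use the first line of \eqref{eq-super} as the definition. Then $V_s(h,a)\ge W(h)\ge W(h,a)$.

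For the remaining histories, say that $C\subseteq(H_t\setminus J)\times X_{t+1}\times(0,1)$ has property $\Phi$ if, for every $h$, the outer measure of $C_h$ under $p(\cdot|h)\otimes\ell$ is at most $V_s(h)$. For an analytic family $(C_e)$, the measure of $C_{e,h}$ is upper semianalytic in $(e,h)$ by (F2). The set of $e$ for which this measure exceeds $V_s(h)$ for some $h$ is therefore analytic, and (F3) applies. The set
\[
C=\{(h,a,y):h\in H_t\setminus J,\ a\in A(h),\ 0<y<W(h,a)\}
\]
is analytic. It has property $\Phi$, since $C_h$ has measure $\cR W(h)=W(h)\le V_s(h)$. Choose a Borel $C'\supseteq C$ with property $\Phi$, and put $V_s(h,a)=\ell(C'_{h,a})$. This function is Borel and is at least $W(h,a)$. The second line of \eqref{eq-super} holds by Fubini's theorem.

\emph{Step 4: restarting.} Put $L_s=\frac12+2V_s$. Then $L_s$ is positive, satisfies \eqref{eq-super}, equals $1$ on $H_s$, and is at least $2$ on $B_s$. We switch to a new function $L_s$ whenever the current one has doubled, in the manner of the reset constructions in \citet{GH2008}. Define the last restart time by $\sigma=0$ on $H_0$ and, for $h\in H_t$,
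\[
\sigma(h,a)=
\begin{cases}
t+1&\text{if }L_{\sigma(h)}(h,a)\ge2,\\
\sigma(h)&\text{otherwise.}
\end{cases}
\]
Let $r(h,a)=L_{\sigma(h)}(h,a)/L_{\sigma(h)}(h)$. This function is Borel, positive and finite, and \eqref{eq-super} gives (a) and (b).

Let $x\in N$. If $\sigma(x^t)$ were eventually equal to some $s$, then $L_s(x^t)<2$ for all large $t$. This is impossible, because $x^t\in B_s$ for all large $t$. So there are infinitely many restarts along $x$. Between consecutive restart times $s<s'$, the factors $r$ multiply to $L_s(x^{s'})/L_s(x^s)\ge2$. This proves (c).
\end{proof}

\end{document}
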